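\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\oQ}{\overline{Q}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Optimal Reductions from Multi-class Non-Decomposable\\ Performance Metrics to Classification with Few Classes}
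\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known guarantees for multi-class non-decomposable performance metrics need an accurate model of all $n$ class probabilities, or a solver for $n$-class cost-sensitive problems. We determine exactly what can be achieved with a learner that handles only $k$ classes at a time. For any family of score functions and any distribution, we give a reduction that is polynomial in $n$ and whose loss is, up to an arbitrarily small additive term, at most
\[
\kappa_k \,=\, 1+\frac{1}{\lfloor (k+1)^2/4\rfloor-1}
\]
times that of the best mixture of classifiers from the family. Thus a binary learner gives the factor $2$, and learners for three, four and five classes give $4/3$, $6/5$ and $9/8$, however many classes there are. This holds for every monotone norm of the class-wise error rates, including the Q-mean and min-max losses and the ordinary classification error. Related bounds hold for the micro F-measure, the G-mean and the H-mean. We prove that $\kappa_k$ is optimal for every $k$: a black-box reduction with a smaller factor needs exponentially many examples or oracle calls. Both bounds come from the same Gauss-type quadrature rule. As an application, we obtain a polynomial-time algorithm that comes within a factor $1+\alpha$ of a brute-force search over class weights, with no assumption on the quality of the underlying probability model.
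\end{abstract}

\section{Introduction}
\label{sec:intro}

When classes are imbalanced or unequally important, a classifier is commonly judged by a nonlinear summary of its errors on the different classes, such as the largest error rate or the root mean square (see Table~\ref{tab:metrics}). With two classes, such a metric can be optimized by a line search for a threshold on a score \cite{NVA14,Koyejo14}. The search is fast, and it finds the best threshold whether or not the score is an accurate probability. With $n$ classes these two properties come apart. Ramaswamy, Narasimhan and Agarwal \cite{RNA15} gave two consistent algorithms. The first searches over gain matrices by brute force, and they left open whether this search is tractable. The second, BayesCG, is polynomial in $n$, but its regret bound contains the $\ell_1$ error of the class probability model. This term does not vanish when the model is misspecified, even if some reweighting of the model classifies perfectly.

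Behind this is a general question. Suppose that we can fit a family of score functions to two classes at a time, or to $k$ classes at a time. How close can we come to the best $n$-class classifier in the family?

In this paper, we answer the question exactly. For a broad family of metrics, the best factor in the loss that is independent of $n$ is $\kappa_k=1/(1-\lambda_k)$, where $\lambda_k=1/\lfloor (k+1)^2/4\rfloor$. Our reduction attains this factor for every family of score functions and every distribution, with polynomially many calls to the $k$-class learner (Theorems~\ref{thm:error} and~\ref{thm:main}). No black-box reduction can improve on it without exponential cost, even with an exact $k$-class optimizer and unlimited computation (Theorem~\ref{thm:lower}). To our knowledge, these results are new even for the classification error. Since $\kappa_k=1+O(1/k^2)$, a brute-force search over a constant number of class weights at a time is enough to come within any fixed factor $1+\alpha$ of the search over all $n$ weights (Corollary~\ref{cor:plugin}).

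The reduction maintains its own forecast of the label. This forecast need not approach the true class probabilities. We only require that no contest among $k$ classes can tell real labels from labels drawn from the forecast. The main step is to show that a classifier in the family can then beat the forecast by only a limited amount. This leads to a moment problem: how much mass can a distribution on $[0,1]$ put at $0$ if its first $k-1$ moments are those of the uniform distribution? The answer is $\lambda_k$. The extremal polynomial for this problem gives the algorithm, and the extremal distribution gives the lower bound.

\subsection{Related Work}

The framework of \cite{RNA15} has been extended to non-smooth, fractional-linear, constrained and black-box objectives \cite{JMLR24,Hiranandani21}. These guarantees either assume an $n$-class cost-sensitive solver or contain the error of a probability model. Finding the best class weights for a given model is NP-hard \cite{Bourke08}.

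Reductions to binary problems have a long history for decomposable losses \cite{HT98,ASS00}. The usual analysis of the all-pairs method loses a factor linear in $n$, and one-versus-all, tree and output-code methods can have a much larger approximation error than the multi-class family itself \cite{DSS12}. The closest work is on error-correcting tournaments \cite{BLR09}. These bound the multi-class Bayes regret by a constant multiple of the regret on an induced binary problem. The constant there is larger than $2$, and a lower bound close to $2$ is proved in the same model. Tournaments also give a logarithmic factor for competing online with a fixed ranking \cite{EWLK21}, and binary classifiers have been combined to give a factor $\widetilde O(n)$ for linear classifiers under log-concave distributions \cite{DKM26}.

We use several known ideas. Testing a forecast against simulated labels is outcome indistinguishability \cite{Dwork21,FP26}, and combining such tests with a calibration test to obtain agnostic guarantees follows \cite{Gopalan23,Casacuberta26}. Random relabeling comes from agnostic boosting \cite{KK09}. Our outer loop is a form of response-based approachability \cite{BS15}; for the min-max loss, a loop of this kind appears in \cite{CLSS17}. The classical moment problem has been applied to limited independence in \cite{BGP12}. The new ingredients are the certificate in Theorem~\ref{thm:cert} and the matching lower bound.

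\vspace{6pt}
\noindent\textbf{Organization.} Section~\ref{sec:prelims} fixes the setting, and Section~\ref{sec:cert} constructs the certificate. Section~\ref{sec:error} gives the reduction for the classification error, and Section~\ref{sec:main} extends it to non-decomposable metrics. Section~\ref{sec:lower} proves optimality. The remaining proofs are in the Appendix.

\section{Preliminaries and Background}
\label{sec:prelims}

\textbf{Notations.} Throughout, $n,k\ge2$ are integers, $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the probability simplex in $\R^n$. We write $\1(\cdot)$ for an indicator and $\cA_k$ for the collection of nonempty subsets of $[n]$ of size at most $k$. Note that $|\cA_k|\le n^k$. Ties between classes are broken by index, and running times count arithmetic operations. We set
\[
\lambda=\lambda_k=\frac{1}{\lfloor (k+1)^2/4\rfloor},\qquad \kappa=\kappa_k=\frac1{1-\lambda_k}\le 2 .
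\]

\noindent\textbf{Problem Setup.} Let $D$ be an unknown distribution on $\X\times[n]$, with class priors $\pi_y\ge\pi_{\min}>0$ and class-conditional distributions $D_y$. For a possibly randomized classifier $h$, let
\[
\er_D[h]=\P(h(X)\ne Y),\qquad e_y(h)=\P(h(X)\ne y\mid Y=y),
\]
and let $\e(h)\in[0,1]^n$ be the vector of these class-wise error rates. Let $\F$ be any family of score functions $f:\X\to\R^n$. For $A\subseteq[n]$, put
\[
h_{f,A}(x)=\argmax_{y\in A}f_y(x),\qquad h_f=h_{f,[n]}.
\]
A \emph{mixture} of finitely many classifiers predicts with a randomly chosen one of them. Its error vector is the corresponding convex combination.

\vspace{6pt}
\noindent\textbf{Performance Metrics.} We write a performance metric as $1-\ell(\e(h))$ and call $\ell:[0,1]^n\to\R_+$ its loss. We assume that $\ell$ is known and has closed convex sublevel sets, and we call such a loss \emph{quasi-convex}. Table~\ref{tab:metrics} gives examples. It contains every multi-class metric tabulated in \cite{RNA15} except the macro F-measure, which our results do not cover. We say that $\ell$ is a \emph{norm loss} if it is the restriction of a norm that is nondecreasing in each coordinate on $\R_+^n$, with $\ell(1,\dots,1)=1$. Our benchmark is
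\[
\ell^*_\F=\inf\big\{\ell(\e(h)) : h \text{ is a mixture of classifiers } h_f,\ f\in\F\big\}.
\]

\begin{table}[t]
\caption{Losses as functions of the class-wise error rates. The last column is the guarantee of Corollary~\ref{cor:metrics}, without the $\epsilon$ terms. For the micro F-measure, $E_1=\pi_1e_1$ and $E_2=\sum_{y\ge2}\pi_ye_y$. For the G-mean and H-mean, the benchmark is restricted to mixtures with recall at least $\tau$ on every class.}
\label{tab:metrics}
\vspace{4pt}
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Metric} & \textbf{Loss} $\ell(\e)$ & \textbf{Guarantee}\\
\hline\\[-9pt]
Accuracy & $\sum_y\pi_ye_y$ & $\kappa_k\,\ell^*_\F$ (optimal)\\[4pt]
AM & $\frac1n\sum_ye_y$ & $\kappa_k\,\ell^*_\F$ (optimal)\\[4pt]
Q-mean & $\big(\frac1n\sum_ye_y^2\big)^{1/2}$ & $\kappa_k\,\ell^*_\F$ (optimal)\\[4pt]
Min-max & $\max_ye_y$ & $\kappa_k\,\ell^*_\F$ (optimal)\\[4pt]
Micro F-measure & $\frac{E_1+E_2}{2(1-\pi_1)+E_1-E_2}$ & $(2\kappa_k-1)\,\ell^*_\F$\\[4pt]
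G-mean & $1-\prod_y(1-e_y)^{1/n}$ & fraction $1-\lambda_k/\tau$ of the best value\\[4pt]
H-mean & $1-n\big(\sum_y\frac1{1-e_y}\big)^{-1}$ & fraction $1-\lambda_k/\tau$ of the best value\\[4pt]
\hline
\end{tabular}
\end{table}

\noindent\textbf{Learners for $k$ Classes.} A \emph{$k$-class learner} for $\F$ is an agnostic learner for its restrictions to at most $k$ classes. Given $A\in\cA_k$ and $m_0(\epsilon,\delta)$ i.i.d.\ examples from any distribution $D'$ on $\X\times A$, it returns $u:\X\to A$ such that, with probability at least $1-\delta$,
\[
\er_{D'}[u]\le\inf_{f\in\F}\er_{D'}[h_{f,A}]+\epsilon .
\]
The function $u$ need not come from $\F$, and the answers for different sets $A$ need not be consistent with one another. For $k=2$, this is a binary learner for the comparison of $f_y$ with $f_{y'}$.

\vspace{6pt}
\noindent\textbf{Exponential Weights.} Given $\g^1,\dots,\g^T\in[-G,G]^n$, define $\p^t\in\Delta_n$ by $p^t_y\propto\exp(\zeta\sum_{s<t}g^s_y)$, where $\zeta=G^{-1}\sqrt{2\log(n)/T}$. Then \cite[Theorem~2.2]{CBL06}
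\begin{equation}
\label{eq:hedge}
\frac1T\sum_{t=1}^T\big(g^t_y-\langle\p^t,\g^t\rangle\big)\le G\sqrt{\frac{2\log n}{T}}\qquad\text{for all }y\in[n].
\end{equation}

\section{A Certificate for the Winner of a Ranking from Contests Among $k$ Classes}
\label{sec:cert}

A \emph{ranking} $\sigma$ is a total order on $[n]$, and $\sigma(A)$ denotes the highest-ranked member of $A$. We want to bound the indicator that $y$ is the overall winner by a combination of contests among at most $k$ classes. The bound should be small on average when $y$ is drawn from a given forecast $\p$.

\begin{thm}[\textbf{Certificate for the Winner of a Ranking}]
\label{thm:cert}
There is a constant $B=2^{O(k)}$ with the following property. For every $\p\in\Delta_n$, one can compute in time $n^{O(k)}$ real numbers $a_{y,A}(\p)$, for $y\in A\in\cA_k$, such that $\sum_{A\ni y}|a_{y,A}(\p)|\le B$ for each $y$, and such that for every ranking $\sigma$ the numbers
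\[
c_y=\sum_{A\in\cA_k:\,A\ni y}a_{y,A}(\p)\,\1(\sigma(A)=y)
\]
satisfy
\begin{equation}
\label{eq:cert}
c_y\ge\1\big(\sigma([n])=y\big)\ \text{ for all } y,\qquad\quad \sum_{y=1}^np_yc_y\le\lambda+(1-\lambda)\max_yp_y .
\end{equation}
\end{thm}

The proof uses the following lemma. Its first two parts are the classical Radau and Lobatto quadrature rules. The third part lets us pass from the uniform distribution to an arbitrary $\p$ without losing anything in the constant.

\begin{lem}[\textbf{Extremal Distribution and Extremal Polynomial}]
\label{lem:quad}
There are a probability measure $\nu$ on $[0,1]$ and an explicit polynomial $Q$ of degree $k-1$, with coefficients of size $2^{O(k)}$, such that:
\begin{enumerate}
\item[(a)] $\nu(\{0\})=\lambda$, and $\int R\,d\nu=\int_0^1R(u)\,du$ for every polynomial $R$ of degree at most $k-1$;
\item[(b)] $Q\ge0$ on $[0,1]$, $Q(0)=1$, and $\int_0^1Q(u)\,du=\lambda$;
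\item[(c)] the running average $\oQ(u)=\frac1u\int_0^uQ(t)\,dt$ is nonincreasing on $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
The function $\oQ$ is a polynomial of degree $k-1$, with $\oQ(0)=1$ and $\oQ(1)=\lambda$. Define
\[
K(v,p)=\oQ(v)+v\,\frac{\oQ(v+p)-\oQ(v)}{p}.
\]
This is a polynomial in $(v,p)$ of degree at most $k-1$, and $K(0,p)=1$. Since $\int_v^{v+p}Q=(v+p)\oQ(v+p)-v\oQ(v)$, we have
\begin{equation}
\label{eq:K}
p\,K(v,p)=\int_v^{v+p}Q(t)\,dt+p\big(\oQ(v)-\oQ(v+p)\big).
\end{equation}
By Lemma~\ref{lem:quad}, both terms on the right are nonnegative when $v,p\ge0$ and $v+p\le1$. Hence $K\ge0$ on this triangle, using continuity where $p=0$.

Given $\sigma$, let $v_y$ be the total mass under $\p$ of the classes ranked strictly above $y$, and set $c_y=K(v_y,p_y)$. Then $c_y\ge0$, and the winner has $v_y=0$ and $c_y=1$. This is the first inequality in \eqref{eq:cert}. The intervals $[v_y,v_y+p_y]$ tile $[0,1]$, so summing \eqref{eq:K} gives
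\begin{align*}
\sum_yp_yc_y&=\lambda+\sum_yp_y\big(\oQ(v_y)-\oQ(v_y+p_y)\big)\\
&\le\lambda+\big(\oQ(0)-\oQ(1)\big)\max_yp_y,
\end{align*}
because the differences are nonnegative and telescope. This is the second inequality.

It remains to write $c_y$ in terms of small contests. Expand $K(1-u,p)=\sum_{j=0}^{k-1}\beta_j(p)u^j$, and let $B$ be the sum of the absolute values of the coefficients of this polynomial in $(u,p)$. Then $B=2^{O(k)}$. Let $Z_1,Z_2,\dots$ be i.i.d.\ draws from $\p$. The class $y$ wins among $\{y,Z_1,\dots,Z_j\}$ with probability $(1-v_y)^j$. We may therefore take
\[
a_{y,A}(\p)=\sum_{j=0}^{k-1}\beta_j(p_y)\,\P\big(\{y,Z_1,\dots,Z_j\}=A\big).
\]
These numbers do not depend on $\sigma$ and can be computed by enumerating tuples. They satisfy $\sum_A|a_{y,A}(\p)|\le\sum_j|\beta_j(p_y)|\le B$.
\end{proof}

\begin{rem}[\textbf{Small values of $k$}]
For $k=2$ we have $Q(u)=1-u$ and $c_y=1-v_y$, the probability that $y$ does not lose to a random opponent drawn from $\p$. Here $\sum_yp_yc_y=(1+\|\p\|_2^2)/2$, and $\nu$ is uniform on $\{0,1\}$. For $k=3$ we have $Q(u)=(1-\frac32u)^2$, and $\nu$ puts mass $\frac14$ at $0$ and $\frac34$ at $\frac23$.
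\end{rem}

\section{A Reduction from $n$ Classes to $k$ Classes for the Classification Error}
\label{sec:error}

Algorithm~\ref{alg:inner} maintains a forecast $\p^t:\X\to\Delta_n$. In each round it asks the $k$-class learner, separately for each set $A$, for the contest outcomes that best distinguish real labels from forecast labels. It then corrects the forecast in that direction. The forecast is stored implicitly, and $\p^t(x)$ is computed by replaying the updates at $x$.

\begin{algorithm}[t]
\caption{Reduction to $k$ Classes for the Classification Error}
\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} examples from $D$, a $k$-class learner, $\epsilon,\delta\in(0,1)$
\STATE $G=B+1$, \ $T=\lceil32G^2\log(n)/\epsilon^2\rceil$, \ $\zeta=G^{-1}\sqrt{2\log(n)/T}$
\STATE $\epsilon_0=\epsilon/(8Bkn^k)$, \ $\delta_0=\delta/(Tn^k)$, \ $\p^1\equiv(1/n,\dots,1/n)$
\FOR{$t=1$ to $T$}
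\STATE Let $h^t(x)=\argmax_yp^t_y(x)$, and draw $m_0(\epsilon_0,\delta_0)$ fresh examples from $D$
\FOR{each $A\in\cA_k$}
\STATE For $j\in A$ let $\gamma_j(x,y)=a_{j,A}(\p^t(x))\big(\1(y=j)-p^t_j(x)\big)$, and let $\bar\gamma=\frac1{|A|}\sum_{j\in A}\gamma_j$
\STATE Independently relabel each example $(x,y)$ as $j\in A$ with probability $\frac1{|A|}\big(1+\frac{\gamma_j(x,y)-\bar\gamma(x,y)}{2B}\big)$
\STATE Run the $k$-class learner on the relabeled examples to get $u^t_A:\X\to A$
\ENDFOR
\STATE $g^t_y(x)=\sum_{A\ni y}a_{y,A}(\p^t(x))\,\1(u^t_A(x)=y)\,-\,(1-\lambda)\,\1(h^t(x)=y)$
\STATE $p^{t+1}_y(x)\propto p^t_y(x)\exp(\zeta g^t_y(x))$
\ENDFOR
\STATE \textbf{Output:} the uniform mixture $\hat h$ of $h^1,\dots,h^T$
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Guarantee for the Classification Error}]
\label{thm:error}
For every family $\F$ with a $k$-class learner and every distribution $D$, the output of Algorithm~\ref{alg:inner} satisfies, with probability at least $1-\delta$,
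\[
\er_D[\hat h]\le\kappa_k\inf_{f\in\F}\er_D[h_f]+\epsilon .
\]
The algorithm runs for $T=2^{O(k)}\log(n)/\epsilon^2$ rounds. Each round uses $m_0(\epsilon_0,\delta_0)$ examples and at most $n^k$ calls to the learner.
\end{thm}

\begin{proof}
Fix a round $t$ and a set $A$. Since $|\gamma_j|\le B$, the relabeling probabilities are nonnegative and sum to one. For $u:\X\to A$, let $\Gamma_A(u)=\E_D[\gamma_{u(X)}(X,Y)]$. On the relabeled distribution, the accuracy of $u$ is $\Gamma_A(u)/(2B|A|)$ plus a constant that does not depend on $u$. By a union bound, all calls to the learner succeed with probability at least $1-\delta$. On this event, for every round and every $f\in\F$,
\begin{equation}
\label{eq:learner}
\sum_A\Gamma_A(u^t_A)\ge\sum_A\Gamma_A(h_{f,A})-2Bkn^k\epsilon_0=\sum_A\Gamma_A(h_{f,A})-\frac\epsilon4 .
\end{equation}

Apply Theorem~\ref{thm:cert} at each $x$ to the forecast $\p^t(x)$ and the ranking given by $f(x)$, and call the resulting numbers $c_y(x)$. Let $M_t=\E[\max_yp^t_y(X)]$. Then
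\begin{equation}
\label{eq:usecert}
\sum_A\Gamma_A(h_{f,A})=\E\Big[c_Y(X)-\sum_yp^t_y(X)c_y(X)\Big]\ge1-\er_D[h_f]-\lambda-(1-\lambda)M_t .
\end{equation}
The definition of $\g^t$ gives
\[
\E\big[g^t_Y(X)-\langle\p^t(X),\g^t(X)\rangle\big]=\sum_A\Gamma_A(u^t_A)-(1-\lambda)\big(1-\er_D[h^t]-M_t\big).
\]
When we substitute \eqref{eq:learner} and \eqref{eq:usecert}, the terms in $M_t$ cancel, and we get
\[
\E\big[g^t_Y(X)-\langle\p^t(X),\g^t(X)\rangle\big]\ge(1-\lambda)\er_D[h^t]-\er_D[h_f]-\frac\epsilon4 .
\]
Now $|g^t_y(x)|\le B+1=G$, so \eqref{eq:hedge} holds at every point $(x,y)$. It bounds the average over $t$ of the left side by $\epsilon/4$. Thus $(1-\lambda)\er_D[\hat h]\le\er_D[h_f]+\epsilon/2$. Multiplying by $\kappa\le2$ completes the proof.
\end{proof}

\section{A Reduction from $n$ Classes to $k$ Classes for Non-decomposable Metrics}
\label{sec:main}

As in \cite{RNA15}, we optimize a non-decomposable metric through a sequence of class-weighted problems. Here each of these is solved only up to the factor $\kappa$. In each round, Algorithm~\ref{alg:outer} records the best error vector $\z^t$ that this approximate solution fails to rule out. It then moves weight to the classes whose error exceeds $\kappa z^t_y$.

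The step that computes $\z^t$ minimizes the known function $\ell$ over a cube cut by one halfspace, and it does not involve $\F$. For the losses in Table~\ref{tab:metrics} it is a convex or linear-fractional program. We treat it as exact. An additive error in its objective carries over unchanged to the bound on $\ell(\bar\z)$ below.

\begin{algorithm}[t]
\caption{Reduction to $k$ Classes for a Non-decomposable Metric}
\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} examples from $D$, a $k$-class learner, a loss $\ell$, $\epsilon,\delta\in(0,1)$
\STATE $T=\lceil50\log(n)/\epsilon^2\rceil$, \ $\zeta=\frac12\sqrt{2\log(n)/T}$, \ $\w^1=(1/n,\dots,1/n)$
\FOR{$t=1$ to $T$}
\STATE Let $D^t$ be the distribution that draws $y\sim\w^t$ and then $x\sim D_y$
\STATE Run Algorithm~\ref{alg:inner} on $D^t$ with parameters $\epsilon/5$ and $\delta/(2T)$ to get $\hat h^t$
\STATE Compute an estimate $\hat\e^t$ of $\e(\hat h^t)$ from $\lceil13\log(4nT/\delta)/\epsilon^2\rceil$ fresh examples of each class
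\STATE $\z^t\in\argmin\big\{\ell(\z):\z\in[0,1]^n,\ \langle\w^t,\hat\e^t-\kappa\z\rangle\le2\epsilon/5\big\}$
\STATE $w^{t+1}_y\propto w^t_y\exp\big(\zeta(\hat e^t_y-\kappa z^t_y)\big)$
\ENDFOR
\STATE \textbf{Output:} the uniform mixture $\hat h$ of $\hat h^1,\dots,\hat h^T$, and $\bar\z=\frac1T\sum_t\z^t$
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Guarantee for Quasi-convex Losses}]
\label{thm:main}
For every family $\F$ with a $k$-class learner, every distribution $D$ and every quasi-convex loss $\ell$, the output of Algorithm~\ref{alg:outer} satisfies, with probability at least $1-\delta$,
\[
\ell(\bar\z)\le\ell^*_\F\qquad\text{and}\qquad e_y(\hat h)\le\kappa_k\bar z_y+\epsilon\quad\text{for every class }y .
\]
The algorithm makes $n^{O(k)}/\epsilon^4$ calls to the learner, each with accuracy parameter $\epsilon/n^{O(k)}$ and confidence parameter $\delta\epsilon^4/n^{O(k)}$. For fixed $k$, its expected sample size and running time are polynomial in $n$, $1/\epsilon$, $1/\pi_{\min}$, $\log(1/\delta)$ and the cost of running the learner and evaluating its output.
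\end{thm}

\begin{proof}
We have $\er_{D^t}[h]=\langle\w^t,\e(h)\rangle$ for every $h$. By Theorem~\ref{thm:error} and Hoeffding's inequality, the following hold with probability at least $1-\delta$, for all $t$ and all mixtures $h$ of classifiers $h_f$:
\[
\langle\w^t,\e(\hat h^t)\rangle\le\kappa\langle\w^t,\e(h)\rangle+\epsilon/5,\qquad\|\hat\e^t-\e(\hat h^t)\|_\infty\le\epsilon/5 .
\]
Every such $\e(h)$ is then feasible in the program that defines $\z^t$. Hence $\ell(\z^t)\le\ell^*_\F$ for all $t$, and $\ell(\bar\z)\le\ell^*_\F$ by quasi-convexity.

The vectors $\hat\e^t-\kappa\z^t$ lie in $[-2,2]^n$. By \eqref{eq:hedge} and the constraint on $\z^t$, for every $y$,
\[
\frac1T\sum_t(\hat e^t_y-\kappa z^t_y)\le\frac{2\epsilon}5+2\sqrt{\frac{2\log n}{T}}\le\frac{4\epsilon}5 .
\]
Adding the estimation error gives $e_y(\hat h)\le\kappa\bar z_y+\epsilon$. The resource bounds follow from the choice of parameters, since one draw from $D_y$ takes at most $1/\pi_{\min}$ draws from $D$ in expectation.
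\end{proof}

\subsection{Instantiation to specific performance metrics}

Theorem~\ref{thm:main} controls each class separately, so non-smooth metrics need no smoothing.

\begin{cor}[\textbf{Guarantees for the Metrics in Table~\ref{tab:metrics}}]
\label{cor:metrics}
Algorithm~\ref{alg:outer} achieves each of the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For a norm loss, such as those of accuracy, AM, the Q-mean and the min-max metric,
\[
\ell(\e(\hat h))\le\kappa_k\,\ell^*_\F+\epsilon .
\]
\item[(b)] For the micro F-measure, $\ell(\e(\hat h))\le(2\kappa_k-1)\ell^*_\F+2\epsilon/(1-\pi_1)$.
\item[(c)] Given $\tau\ge\lambda_k+\epsilon$, the G-mean of $\hat h$ is at least $1-(\lambda_k+\epsilon)/\tau$ times that of every mixture of classifiers $h_f$ whose recalls $1-e_y$ are all at least $\tau$. Here the algorithm is run on the loss restricted to such recalls. The same holds for the H-mean.
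\end{enumerate}
\end{cor}

\subsection{An efficient alternative to the brute-force plug-in search}

Let $\phi_1,\dots,\phi_n:\X\to\R^s$ be given maps, and let $\F_\phi$ consist of the score functions $f_y(x)=\langle\theta_y,\phi_y(x)\rangle$ with $\theta_y\in\R^s$. Taking $s=1$ and $\phi_y=\hat\eta_y$, for any probability model $\hat\eta$, gives the plug-in classifiers $\argmax_y\theta_y\hat\eta_y(x)$ with diagonal gain matrices. These are the gain matrices that arise from linearizing the metrics in Table~\ref{tab:metrics}. Taking $s=2$ allows a scale and an offset for each logit. Taking $\phi_y(x)=x$ gives all linear classifiers on $\R^s$. Exhaustive search over $\F_\phi$ is exponential in $n$, but its restriction to $k$ classes has only $ks$ parameters.

\begin{cor}[\textbf{Approximation Scheme for Plug-in Classifiers with an Arbitrary Model}]
\label{cor:plugin}
Fix $\alpha>0$ and $s\ge1$. For all maps $\phi_y$, every distribution $D$ and every norm loss $\ell$, one can learn a classifier with
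\[
\ell(\e(\hat h))\le(1+\alpha)\,\ell^*_{\F_\phi}+\epsilon
\]
with probability at least $1-\delta$. The expected sample size and running time are polynomial in $n$, $1/\epsilon$, $1/\pi_{\min}$ and $\log(1/\delta)$.
\end{cor}

The degree of the polynomial depends on $\alpha$ and $s$, and we have not optimized it. For positive class weights and $k=2$, the learner is simply a line search for a threshold on $\hat\eta_y/\hat\eta_{y'}$. So the binary plug-in search, used as a subroutine, already gives the factor $2$.

\begin{rem}[\textbf{The search itself is hard to approximate}]
The output in Corollary~\ref{cor:plugin} is in general not a mixture of weighted plug-in classifiers, and this is essential. Given a directed graph, let the instance be a random edge $(a,b)$, with label $a$ and $\hat\eta_a=\hat\eta_b=\frac12$. The best accuracy of a weighted plug-in classifier, or of a mixture of them, is the largest fraction of edges in an acyclic subgraph. Assuming the Unique Games Conjecture, for every $\gamma>0$ it is NP-hard to tell whether this fraction is at least $1-\gamma$ or at most $\frac12+\gamma$ \cite{GHMRC11}. An efficient learner that returns such mixtures then achieves no constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
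\end{rem}

\section{Optimality of the Factor $\kappa_k$}
\label{sec:lower}

We prove the lower bound in a model that gives the reduction more than our algorithms use. Let $\F=\{f^1,\dots,f^N\}$. A \emph{black-box $k$-class reduction} knows $\X$, $n$ and $N$, has unlimited computation, and may do the following:
\begin{enumerate}
\item[(i)] draw an example from $D$;
\item[(ii)] evaluate $f^i(x)$ for an index $i$ and an instance $x$ of its choice;
\item[(iii)] submit $A\in\cA_k$ and any finite list of pairs $(x_t,\gamma_t)\in\X\times\R^A$, and receive the smallest index $i$ that maximizes $\sum_t\gamma_t(h_{f^i,A}(x_t))$.
\end{enumerate}
Its output classifier may also use (ii) and (iii). The reduction has \emph{budget} $q$ if training and one prediction together use at most $q$ operations. One call of type (iii) implements a $k$-class learner with $m_0=O(\log(N/\delta)/\epsilon^2)$. For fixed $n$, $k$, $\epsilon$ and $\delta$ and uniform priors, a budget of $O(\log N)$ therefore suffices for our algorithms.

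\begin{thm}[\textbf{Lower Bound for Black-box Reductions}]
\label{thm:lower}
Let $\epsilon\in(0,1)$ and $N\ge\log(3n/\epsilon)/(2\epsilon^2)$. For every black-box $k$-class reduction with budget $q\le\sqrt{\epsilon N/3}$, there are a family $\F$ of $N$ score functions on $\X=[nN]$ and a distribution $D$ with uniform priors such that
\[
\min_{f\in\F}\max_ye_y(h_f)\le1-\lambda_k+\epsilon,\qquad\text{but}\qquad\E\big[\er_D[\hat h]\big]\ge1-\frac1n-\epsilon .
\]
\end{thm}

A permutation-invariant norm loss lies between $\frac1n\sum_ye_y$ and $\max_ye_y$, by convexity and monotonicity. For every such loss, the theorem thus gives $\ell^*_\F\le1-\lambda_k+\epsilon$ and $\E[\ell(\e(\hat h))]\ge1-1/n-\epsilon$. The ratio of these bounds tends to $\kappa_k$ as $n\to\infty$ and $\epsilon\to0$. Hence no smaller factor holds for all $n$ in Theorem~\ref{thm:error} or Corollary~\ref{cor:metrics}(a), unless the budget is $\Omega(\sqrt N)$. This is exponential in the sample complexity of $\F$.

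Call a random pair $(Y,\sigma)$ of a label and a ranking \emph{$k$-hidden} if $Y$ is uniform on $[n]$ and, for each $A\in\cA_k$, the winner $\sigma(A)$ is independent of $Y$. The next lemma says that a reduction cannot exploit such a ranking.

\begin{lem}[\textbf{Planting a Hidden Ranking}]
\label{lem:plant}
Let $(Y,\sigma)$ be $k$-hidden, let $L\in[0,1]^{n\times n}$ be a loss matrix, and let $\epsilon$, $N$ and $q$ be as in Theorem~\ref{thm:lower}. For every reduction with budget $q$, there are a family $\F$ of $N$ score functions on $[nN]$, a function $f^*\in\F$ and a distribution $D$ with uniform priors such that
\[
\E_{X\sim D_y}\big[L_{y,h_{f^*}(X)}\big]\le\E\big[L_{y,\sigma([n])}\mid Y=y\big]+\epsilon\qquad\text{for all }y,
\]
while the expected loss of the reduction on a test example is at least $\min_j\frac1n\sum_yL_{yj}-\epsilon$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
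Draw $Y$ uniformly. Independently draw $V_Y$ from the measure $\nu$ of Lemma~\ref{lem:quad}, and draw $V_j$ uniformly from $[0,1]$ for each $j\ne Y$. Let $\sigma$ rank classes with smaller $V_j$ higher. Ties have probability zero.

Fix $A\in\cA_k$ and condition on $Y=y$. If $y\notin A$, then $\sigma(A)$ is uniform on $A$ by symmetry. If $y\in A$, then Lemma~\ref{lem:quad}(a) gives
\[
\P(\sigma(A)=y\mid Y=y)=\int(1-u)^{|A|-1}\,d\nu(u)=\frac1{|A|},
\]
and the other members of $A$ share the remaining probability equally. So $(Y,\sigma)$ is $k$-hidden. On the other hand, $\P(\sigma([n])=y\mid Y=y)\ge\nu(\{0\})=\lambda$. Now apply Lemma~\ref{lem:plant} with $L_{yj}=\1(y\ne j)$.
\end{proof}

\begin{rem}[\textbf{Optimality when the best loss is small}]
Add one instance for each class, on which all functions in $\F$ have the same scores and predict correctly. Give each of these instances mass $(1-\beta)/n$. A reduction can simulate them by itself, so both bounds in Theorem~\ref{thm:lower} hold after multiplication by $\beta$. The factor $\kappa_k$ is therefore optimal however small the benchmark loss is.
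\end{rem}

\begin{rem}[\textbf{Necessity of a floor on the recalls for the G-mean}]
Apply Theorem~\ref{thm:lower} with $n'$ classes and $\epsilon=1/n'$. Then add new classes, each on one instance of the kind just described, until there are $n=\lceil n'\sqrt{\log n'}\rceil$ classes. For large $n'$, some $h_f$ has G-mean at least $(\lambda_k-1/n')^{n'/n}$, which tends to $1$. By the AM--GM and Jensen inequalities, the expected G-mean of the reduction is at most $(2/n')^{n'/n}$, which tends to $0$. So the restriction in Corollary~\ref{cor:metrics}(c) cannot simply be dropped.
\end{rem}

Finally, the results do not extend from the class-wise error rates to arbitrary functions of the confusion matrix, even linear ones.

\begin{prop}[\textbf{No Finite Factor for General Loss Matrices}]
\label{prop:costs}
For every $k$ and $\gamma\in(0,1)$, there are $n$ and $L\in\{0,1\}^{n\times n}$ with the following property. For $\epsilon$, $N$ and $q$ as in Theorem~\ref{thm:lower}, every black-box $k$-class reduction with budget $q$ has expected loss at least $\frac12-\epsilon$ on some instance where a classifier $h_f$ has loss at most $\gamma+\epsilon$.
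\end{prop}

\section{Conclusion}

For norm losses, a learner for $k$ classes can be turned into a learner for any number of classes at the cost of a factor $\kappa_k$, and no efficient black-box reduction does better. The reduction needs no accurate probability model and no assumption on the distribution. It gives a polynomial-time approximation scheme for competing with the best reweighting of an arbitrary model. Our lower bound concerns black-box reductions, so it leaves open the best running time for a specific family such as $\F_\phi$. The optimal guarantee for the micro F-measure is also open, as is the case of the macro F-measure.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:quad}}

Write $k-1=2r+b$ with $b\in\{0,1\}$, so that $1/\lambda=(r+1)(r+1+b)$. Let $J$ be the shifted Jacobi polynomial
\[
J(u)=\frac{P_r^{(1,b)}(1-2u)}{r+1}=\sum_{j=0}^r\frac{(-1)^j}{j+1}\binom rj\binom{r+1+b+j}{j}u^j,
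\]
and set $Q(u)=(1-u)^bJ(u)^2$. This polynomial has degree $k-1$ and coefficients of size $2^{O(k)}$. We use the following standard facts \cite[Chapter~4]{Szego}. We have $J(0)=1$. If $b=0$, then $J(1)^2=1/(r+1)^2$. If $b=1$, then $J(1-u)=(-1)^rJ(u)$. In both cases,
\begin{equation}
\label{eq:ode}
u(1-u)J''+\big(2-(3+b)u\big)J'+\Lambda J=0,\qquad\Lambda=r(r+2+b).
\end{equation}

\emph{Part (a).} Let $\nu$ be the Radau rule if $b=0$ and the Lobatto rule if $b=1$, transferred to $[0,1]$ \cite[25.4.31--32]{AS64}. Its nodes are $0$, the $r$ zeros of $J$ and, if $b=1$, the point $1$. Its weights are positive, and it is exact for polynomials of degree at most $2r+b$. Its weight at $0$ is $1/((r+1)(r+1+b))=\lambda$.

\emph{Part (b).} Clearly $Q\ge0$ on $[0,1]$ and $Q(0)=1$. Since $Q$ vanishes at all the other nodes, part (a) gives $\int_0^1Q=\int Q\,d\nu=\lambda$.

\emph{Part (c).} If $r=0$, then $b=1$ and $\oQ(u)=1-u/2$. Now let $r\ge1$, so that $\Lambda>0$. We must show that
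\[
W(u):=-u^2\,\oQ'(u)=\int_0^uQ(t)\,dt-uQ(u)
\]
is nonnegative. We have $W(0)=0$ and
\[
W'=-uQ'=b\,uJ^2-2u(1-u)^bJJ'.
\]
Let $\omega(u)=u^2(1-u)^{1+b}$, so that $\omega'(u)=u(1-u)^b(2-(3+b)u)$. Multiplying \eqref{eq:ode} by $2u(1-u)^bJ'$ gives
\[
-2\Lambda u(1-u)^bJJ'=2\omega J'J''+2\omega'(J')^2=\big(\omega(J')^2\big)'+\omega'(J')^2 .
\]
Integrating from $0$ to $u$, we obtain
\begin{equation}
\label{eq:W}
\Lambda W(u)=b\Lambda\int_0^utJ(t)^2\,dt+\omega(u)J'(u)^2+H(u),\qquad H(u)=\int_0^u\omega'(t)J'(t)^2\,dt .
\end{equation}
The first two terms are nonnegative. The function $\omega'$ changes sign once in $(0,1)$, from positive to negative. So $H$ first increases and then decreases, and since $H(0)=0$ it suffices to show that $H(1)=0$.

If $b=1$, then $\omega'$ is odd and $(J')^2$ is even about $1/2$, so $H(1)=0$. If $b=0$, then \eqref{eq:W} at $u=1$ gives $H(1)=\Lambda W(1)=\Lambda(\lambda-J(1)^2)=0$. \qed

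\subsection{Proof of Corollary~\ref{cor:metrics}}

We work on the event in Theorem~\ref{thm:main}.

\emph{Part (a).} Monotonicity and the triangle inequality give $\ell(\e(\hat h))\le\kappa\ell(\bar\z)+\epsilon\le\kappa\ell^*_\F+\epsilon$.

\emph{Part (b).} Let $\rho=1-\pi_1$. Since $E_2\le\rho$, the denominator of the loss is at least $\rho$, and the loss lies in $[0,1]$. As a ratio of affine functions with a positive denominator, it is quasi-convex. Let $l=\ell(\bar\z)\le\ell^*_\F$. Let $E_1,E_2$ be computed from $\bar\z$, and $\hat E_1,\hat E_2$ from $\e(\hat h)$. The definition of $l$ says that $(1-l)E_1+(1+l)E_2=2\rho l$. Both coefficients are nonnegative, so
\[
(1-l)\hat E_1+(1+l)\hat E_2\le2\kappa\rho l+2\epsilon .
\]
Equivalently,
\[
\hat E_1+\hat E_2\le l\,(2\rho+\hat E_1-\hat E_2)+2(\kappa-1)\rho l+2\epsilon .
\]
Dividing by $2\rho+\hat E_1-\hat E_2\ge\rho$ proves the claim.

\emph{Part (c).} Redefine the loss to be $2$ outside $[0,1-\tau]^n$. Both means are concave and continuous on $[\tau,1]^n$, so the new loss is quasi-convex. Let $h$ be a mixture whose recalls are all at least $\tau$. By Theorem~\ref{thm:main}, the numbers $r_y=1-\bar z_y$ are all at least $\tau$, and their geometric (or harmonic) mean is at least that of the recalls of $h$. Moreover,
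\[
1-e_y(\hat h)\ge\frac{r_y-\lambda}{1-\lambda}-\epsilon\ge r_y-\lambda-\epsilon\ge\Big(1-\frac{\lambda+\epsilon}\tau\Big)r_y .
\]
The claim follows because both means are monotone and homogeneous of degree one. \qed

\subsection{Proof of Corollary~\ref{cor:plugin}}

Choose a constant $k=O(1+1/\sqrt\alpha)$ with $\kappa_k\le1+\alpha$. For $A\in\cA_k$, the predictions of $h_{f,A}$ on $m$ instances are determined by the signs of at most $mk^2$ linear forms in the variables $(\theta_y)_{y\in A}$. There are at most $ks$ such variables. The resulting hyperplane arrangement has $(mk)^{O(ks)}$ faces, and a point in each face can be found in time polynomial in $m$ for fixed $k$ and $s$ \cite{EOS86}. Thus the empirical error can be minimized exactly in polynomial time.

The same count bounds the growth function. By the Vapnik--Chervonenkis uniform convergence bound, empirical error minimization is therefore a $k$-class learner with $m_0$ polynomial in $1/\epsilon$ and $\log(1/\delta)$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:metrics}(a). \qed

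\subsection{Proof of Lemma~\ref{lem:plant}}

We identify a ranking with a fixed score vector that induces it, and we construct a random instance. Choose a labeling $y:\X\to[n]$ uniformly among those with exactly $N$ instances in each class, and let $D$ be uniform on the pairs $(x,y(x))$. Choose an index $i^*$ uniformly from $[N]$. For each $i\ne i^*$ and each $x$, draw $f^i(x)$ independently from the marginal law of $\sigma$. For each $x$, draw $f^*(x)$ independently from the law of $\sigma$ given $Y=y(x)$, and put $f^{i^*}=f^*$.

A \emph{run} consists of training followed by a prediction on a random test instance. We may give the reduction $q$ examples at the start, and we stop it after $q$ oracle calls whatever answers it receives. In the \emph{blind run}, calls of type (iii) are answered by optimizing over $[N]\setminus\{i^*\}$, and evaluations of the index $i^*$ return a fixed dummy ranking. Let $\Omega$ consist of the labeling, the examples, the test instance, the coins of the reduction, $i^*$, and the functions $f^i$ with $i\ne i^*$. The blind run is determined by $\Omega$.

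\vspace{4pt}
\noindent\emph{Step 1: the real run usually agrees with the blind run.} For a score function $g$, let $\mathcal E_t(g)$ be the event that the $t$-th call of the blind run either evaluates the index $i^*$, or is a call of type (iii) that would return $i^*$ if $g$ were placed at that index. With $g$ at index $i^*$, the real run agrees with the blind run until the first $t$ for which $\mathcal E_t(g)$ occurs.

Let $f^\circ$ be drawn like the functions $f^i$ with $i\ne i^*$, independently of everything else. If $f^\circ$ is placed at index $i^*$, then all $N$ functions are i.i.d., and the resulting real run is independent of $i^*$. That run evaluates or receives at most $q$ indices. If any $\mathcal E_t(f^\circ)$ occurs, then $i^*$ is one of them, as we see by considering the first such $t$. Hence $\P(\mathcal E_t(f^\circ))\le q/N$ for every $t$.

Now condition on $\Omega$, which fixes the $t$-th call. If it is an evaluation, then $\mathcal E_t(g)$ does not depend on $g$. If it is of type (iii) with set $A$, then $\mathcal E_t(g)$ depends on $g$ only through $h_{g,A}$. Since $(Y,\sigma)$ is $k$-hidden, the functions $h_{f^*,A}$ and $h_{f^\circ,A}$ have the same conditional law. Therefore $\P(\mathcal E_t(f^*))=\P(\mathcal E_t(f^\circ))\le q/N$. By a union bound, the real run with $f^*$ differs from the blind run with probability at most $q^2/N$.

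\vspace{4pt}
\noindent\emph{Step 2: the blind run does little better than a constant prediction.} Let $L_0=\min_j\frac1n\sum_yL_{yj}$. The blind run depends on the labeling only through the examples. Condition on the examples, and suppose that they contain $m\le q$ distinct instances, $m_y$ of them in class $y$. An unseen instance has label $y$ with probability $(N-m_y)/(nN-m)$. Any prediction on it therefore has expected loss at least $(nNL_0-m)/(nN-m)$. The test instance is unseen with probability $(nN-m)/(nN)$. So the expected loss of the blind run is at least $L_0-q/(nN)$.

\vspace{4pt}
\noindent\emph{Step 3: fixing an instance.} Call an instance \emph{bad} if $f^*$ violates the first conclusion of the lemma for some class. By Hoeffding's inequality, this has probability at most $ne^{-2\epsilon^2N}\le\epsilon/3$. If $L_0\le\epsilon$, then any instance that is not bad proves the lemma. Otherwise, let $R\in[0,1]$ be the expected loss of the reduction on the instance. By Steps 1 and 2,
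\[
\E\big[R-\1(\text{bad})\big]\ge L_0-\frac q{nN}-\frac{q^2}N-\frac\epsilon3\ge L_0-\epsilon>0 .
\]
Some instance therefore has $R-\1(\text{bad})\ge L_0-\epsilon>0$. This instance is not bad, and it has $R\ge L_0-\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:costs}}

Let $n$ be even, and split $[n]$ into halves $I_1$ and $I_2$. Let $L_{yj}=1$ if $y$ and $j$ lie in different halves, and $L_{yj}=0$ otherwise. Every constant prediction then has loss $\frac12$ under uniform priors. Let $\chi(\sigma)=\1(\sigma([n])\in I_1)$, and let $\mathcal V$ be the span of the functions $\sigma\mapsto\1(\sigma(A)=y)$ with $y\in A\in\cA_k$. This space contains the constants.

We claim that, for large $n$, the distance from $\chi$ to $\mathcal V$ in the supremum norm is at least $(1-\gamma)/2$. For $\xi\in\{0,1\}^{I_1}$, consider the ranking that lists the classes with $\xi_y=1$, then $I_2$, and then the classes with $\xi_y=0$, ordering each group by index. On these rankings, $\chi$ is the OR of $\xi$, and every member of $\mathcal V$ is a polynomial in $\xi$ of degree at most $k$. Suppose that such a polynomial were within $(1-\gamma)/2$ of the OR. Composing it with a univariate polynomial whose degree depends only on $\gamma$ would approximate the OR within $1/3$ in degree $O_\gamma(k)$. But this requires degree $\Omega(\sqrt n)$ \cite{NS94}, which proves the claim.

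By linear programming duality, there is a signed measure on rankings, of total variation norm $1$, that annihilates $\mathcal V$ and gives $\chi$ an integral of at least $(1-\gamma)/2$. Its positive and negative parts each have mass $\frac12$. Normalize them to probability measures $\mu_1$ and $\mu_2$. Each $\sigma(A)$ with $A\in\cA_k$ has the same law under both, and $\int\chi\,d\mu_1-\int\chi\,d\mu_2\ge1-\gamma$.

Draw $Y$ uniformly, and draw $\sigma$ from $\mu_i$ when $Y\in I_i$. This pair is $k$-hidden, and $\E[L_{y,\sigma([n])}\mid Y=y]\le\gamma$ for every $y$. Lemma~\ref{lem:plant} completes the proof. \qed

\end{document}
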